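# One Query per Round Is Enough: The Minimax Rate of Derivative-Free Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order optimization (ZO) of a time-varying objective often has to rely on one function value per round, so that no two observations come from the same function. We determine how well a convex minimizer can be tracked under this restriction. For Lipschitz convex objectives in dimension $d$ whose total variation over $T$ rounds is $V_T\ge1$, the minimax dynamic regret of the decisions is
$$\widetilde\Theta\big(\min\{T,\ (dV_T)^{1/3}T^{2/3},\ d^2V_T\}\big).$$
The rate is the same with exact two-point feedback. More generally, what matters is how many evaluations are made, and not whether they are simultaneous. For rapidly varying objectives, we show that the residual feedback method of Zhang, Zhou, Ji and Zavlanos is optimal. For slowly varying objectives, we construct a cutting method whose error in every round is, up to a negligible term, at most a constant times the variation over the preceding $\widetilde O(d^2)$ rounds. It needs no knowledge of the variation. Its cuts are non-convex, and its progress is measured by Gaussian width. We optimize the use of queries, not the running time.

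## 1 Introduction

In online control and learning, an agent often has to follow the minimizer of convex objectives $f_1,f_2,\dots$ whose gradients are unavailable. If each objective can be evaluated twice, a finite difference gives a gradient estimate of small variance (Duchi et al., 2015; Shamir, 2017). A non-stationary system, however, may have changed before the second evaluation. Zhang et al. (2020) therefore proposed to take the difference across rounds. With directions $u_t$ uniform on the unit sphere, their estimator is
$$\text{(Residual feedback):}\qquad g_t=\frac d\delta\big(f_t(x_t+\delta u_t)-f_{t-1}(x_{t-1}+\delta u_{t-1})\big)u_t. \tag{1}$$
They proved static regret of order $T^{3/4}$ for Lipschitz convex objectives of bounded variation. In their experiments, the method tracks a moving optimum about as well as two-point feedback.

Static regret does not explain this observation, since it compares the agent with a fixed point. Two questions remain. How small can the tracking error be with one query per round? And is anything lost because the same function is never evaluated twice?

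**Contributions:** We answer both questions up to logarithmic factors, in all dimensions (Theorem 2.2). When the objective changes by $V$ per round, the optimal long-run error per round is
$$\min\{1,\ (dV)^{1/3},\ d^2V\},$$
with a transition at $V=d^{-5/2}$. A second evaluation of each objective does not improve this rate. The result has three parts.

- Residual feedback, suitably tuned, attains $(dV)^{1/3}$ (Theorem 3.1).
- A new cutting method attains $d^2V$, round by round and without knowing $V$ (Theorem 4.5). This is our main technical result.
- No method does better, even with exact values and an environment that ignores the agent (Theorem 5.2).

Both upper rates persist against an opponent who chooses $f_t$ after seeing the query. As in Zhang et al. (2020), regret is measured at the decision $x_t$, and queries may leave the feasible set. The queries of our cutting method need not be close to its decisions.

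**Related work:** The variation budget and the use of blockwise comparators are due to Besbes et al. (2015). Zhao et al. (2021) and Liu et al. (2025) study dynamic regret in the more demanding bandit model, where the loss is paid at the query. Restarting the $\widetilde O(d^{3/2}\sqrt T)$ method of Bakhtiari et al. (2026) gives $\widetilde O(dV_T^{1/3}T^{2/3})$ for bounded losses. Restarting the two-point method of Shamir (2017) gives $O((dV_T)^{1/3}T^{2/3})$. Neither bound is linear in $V_T$.

A fixed convex function can be minimized with $\widetilde O(d^2)$ essentially exact evaluations (Protasov, 1996; Lee et al., 2018), and this is optimal (Kerger, 2026; H. Zhang et al., 2026). One could also restart a robust static method and treat the accumulated drift as an evaluation error. The method of Belloni et al. (2015) then gives $\widetilde O(d^{5.5}V)$ per round; see Obozov et al. (2026) for recent static results with noise. This route multiplies the number of evaluations, at least $d^2$, by the worst-case amplification of errors, which is $d$ (Risteski and Li, 2016). It therefore stops at $d^3V$. To reach $d^2V$, a method must tolerate a total drift as large as its target accuracy.

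Our cutting method borrows several ideas. Bubeck et al. (2020) use mean width as a potential for chasing convex bodies. Our normalizations are variants of the minimal mean width position (Giannopoulos and Milman, 2000) and of the position of Lewis (1978). Bubeck and Eldan (2016) and Lee et al. (2018) use the fact that a convex function is nearly affine around a random point. Our lower bound builds on the static instance of H. Zhang et al. (2026).

## 2 Preliminaries and the Minimax Rate

Let $\mathbb B$ be the Euclidean unit ball and $\mathcal X\subset\mathbb B$ a nonempty closed convex set. The objectives $f_t:\mathbb R^d\to\mathbb R$ are convex and 1-Lipschitz. Other radii and Lipschitz constants follow by scaling. We do not bound the function values.

In round $t$, the environment selects $f_t$, possibly depending on all earlier rounds. The agent then uses fresh randomness to select a decision $x_t\in\mathcal X$ and a query $y_t\in\mathbb R^d$, and observes $f_t(y_t)$. With *$q$-point feedback*, it makes $q$ adaptive queries to $f_t$ after selecting $x_t$. Writing $f_t^*=\min_{\mathcal X}f_t$, the dynamic regret is
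$$D_T=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t^*\big).$$

**Assumption 2.1 (Variation budget).** Let $v_t=\sup_{x\in4\mathbb B}|f_t(x)-f_{t-1}(x)|$ for $t\ge2$, and $v_t=0$ for $t\le1$. Then $\mathbb E\sum_{t\le T}v_t\le V_T$.

Zhang et al. (2020) constrain the variation only at the queries. We constrain it uniformly in $x$, as in Besbes et al. (2015), because the comparator $f_t^*$ depends on the whole function. The *variation over an interval* is the sum of the $v_t$ in that interval.

Let $D_q^*$ be the minimax value of $D_T$ under Assumption 2.1, for $\mathcal X=\mathbb B$ and $q$-point feedback. Tildes hide powers of $\log(2dqT)$.

**Theorem 2.2 (Minimax tracking regret).** For all $d,q,T\ge1$ and $V_T\ge1$,
$$D_q^*=\widetilde\Theta\Big(\min\Big\{T,\ \ V_T+\Big(\frac{dV_T}{q}\Big)^{1/3}T^{2/3},\ \ V_T+\frac{d^2V_T}{q}\Big\}\Big).$$
In particular, $D_1^*$ and $D_2^*$ are both $\widetilde\Theta(\min\{T,(dV_T)^{1/3}T^{2/3},d^2V_T\})$. The upper bound holds for every $\mathcal X$. The lower bound holds for objectives that are independent of the agent and satisfy $v_t\le V_T/T$ in every round.

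Appendix H derives this theorem from Sections 3–5. We will use the following standard facts, where $\gamma$ is the standard Gaussian measure.

**Lemma 2.3.**

(a) If $\zeta\sim\mathcal N(0,1)$ and $s\ge0$, then $\mathbb P(|\zeta|>s)$ and $\mathbb E(|\zeta|-s)_+$ are at most $e^{-s^2/2}$.

(b) If $\mathcal C$ is convex and $\gamma(\mathcal C)\ge0.9$, then $\mathbb B\subset\mathcal C$, and $\gamma(s\mathcal C)\ge1-e^{-(s-1)^2/2}$ for $s\ge1$.

(c) If $m\ge16d$, the singular values of a standard Gaussian $m\times d$ matrix lie in $[\sqrt m/2,2\sqrt m]$ with probability at least $1-2e^{-m/32}$.

For (b), a half-space that misses a point of $\mathbb B$ has measure less than $0.9$. Hence $s\mathcal C\supset\mathcal C+(s-1)\mathbb B$, and Gaussian isoperimetry applies. Part (c) follows from Davidson and Szarek (2001, Theorem II.13).

## 3 ZO with Residual Feedback for Rapidly Varying Objectives

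Consider the update $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta g_t)$, with $g_1=g_2=0$ and $g_t$ given by (1) for $t\ge3$.

**Theorem 3.1 (Regret of residual feedback).** Let Assumption 2.1 hold, let $0<\delta\le1$, and set $\eta=\delta/(4d)$. Then
$$D_T\le12\delta T+12d(1+V_T)\delta^{-2}.$$
This holds even if $f_t$ is selected after the query of round $t$ is seen. With $\delta=\min\{1,(d(1+V_T)/T)^{1/3}\}$, we have $D_T\le24(d(1+V_T))^{1/3}T^{2/3}$.

Appendix A contains the proof. By Theorem 2.2, residual feedback is minimax optimal up to logarithms whenever $V_T\ge\max\{1,Td^{-5/2}\}$.

## 4 ZO with Residual Cuts for Slowly Varying Objectives

We want to reach accuracy $\epsilon$ with $\widetilde O(d)$ cuts of $\widetilde O(d)$ queries each, while the objective drifts by $\epsilon$ in total. The drift perturbs each estimated gradient, and the resulting error at a candidate point grows with its distance from the query. Some candidates, such as the vertices of a simplex, are $\sqrt d$ times farther away than a typical one. A half-space loose enough to protect them may remove almost no volume.

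We therefore give each candidate its own tolerance. The remaining set is then non-convex, so we need a measure of progress that does not rely on convexity.

Throughout, $\ell=\lceil C_0\log(2dT)\rceil$ for a large absolute constant $C_0$, and $\epsilon\in[1/(2T),1]$. We set
$$m=\ell^4d,\qquad \delta_1=\ell^{-7}d^{-1/2},\qquad \delta_2=\delta_1/\ell,\qquad n=\ell^{16}d^2.$$
We work with $h_t=f_t+\operatorname{dist}(\cdot,\mathcal X)$, whose value the agent obtains from that of $f_t$. This function is convex and 2-Lipschitz, its minimum is $f_t^*$, and $f_t(\Pi_{\mathcal X}x)\le h_t(x)$.

### 4.1 Non-Convex Cuts and Gaussian Width

For a finite set $K$ and $\theta\sim\mathcal N(0,I)$, define
$$\Psi(K)=\inf_{B\text{ invertible}}\Big\{\mathbb E\max_{x\in K}\langle\theta,Bx\rangle-\log|\det B|\Big\},\qquad\Psi(\emptyset)=-\infty.$$
Removing points cannot increase $\Psi$.

**Definition 4.1 (Frame).** Let $K\subset3\mathbb B$ be finite and affinely span $\mathbb R^d$, and let $\rho(w)=\sqrt{1+\|w\|^2}$. Choose invertible matrices $A,B$ and a vector $\nu$ that minimize
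$$\mathbb E\max_{x\in K}\Big\{\langle\theta,Bx\rangle+\frac{\rho(Ax-\nu)}{4\ell^3d}\Big\}-\log|\det B|-\frac{\log|\det A|}{4\ell^2d}. \tag{2}$$
Let $Z=Z(\theta)$ be the almost surely unique maximizing point. The frame of $K$ consists of $A$, the mean $\mu=\mathbb EZ$, and the norm
$$N(a)=\mathbb E|\langle a,A(Z-\mu)\rangle|.$$
We write $N^*$ for the dual norm.

The second term inside the maximum rewards distant candidates in advance, and this reward will pay for their larger tolerance. Given $G,g\in\mathbb R^d$, the *cut at the center* $c=\mu+A^{-1}G$ is
$$K(g)=\Big\{x\in K:\ \langle g,A(x-c)\rangle+\epsilon\le\frac{N(g)+\epsilon}{\ell^2}\Big(1+\frac{\|A(x-c)\|}d\Big)\Big\}. \tag{3}$$

**Lemma 4.2 (Progress).** The minimum in (2) is attained, and the following hold.

(a) For all $a$, we have $\ell\|a\|\le N(a)\le3\ell\sqrt d\,\|a\|$ and $N(a)\le6\|A^\top a\|$.

(b) If $G\sim\mathcal N(0,I)$, then $\mathbb EN^*(G)\le1/100$ and $\mathbb P(N^*(G)>1/8)\le e^{-\ell}$.

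(c) If $N^*(G)\le1/8$, then $\Psi(K(g))\le\Psi(K)-1/(80\ell)$ for every $g$.

The proof is in Appendix B. In part (c), the vector $g$ may depend on $G$. We are thus free to randomize the center, and around a random center the objective is nearly affine.

**Lemma 4.3 (Local linearity).** Let $F:\mathbb R^d\to\mathbb R$ be convex, with all subgradients of $N$-norm at most 12. With probability at least $0.9$ over $G\sim\mathcal N(0,I)$, the vector $a=\nabla F(G)$ satisfies
$$\mathbb P_{u\sim\mathcal N(0,I)}\Big(F(G+\delta_1u)-F(G)-\delta_1\langle a,u\rangle>\frac{N(a)+\epsilon}{\ell^{11}d}\Big)\le e^{-\ell}.$$

The proof is in Appendix C. The error is relative to the local gradient, as the tolerance in (3) requires.

### 4.2 The Method and Its Regret

A *trial* uses $2m+1$ rounds. Each direction $u_s\sim\mathcal N(0,I)$ is drawn in the round in which it is used, and $Y_s$ is the observed value of the current $h_t$.

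1. Compute the frame of $K$, draw $G\sim\mathcal N(0,I)$, and query $c=\mu+A^{-1}G$. Call the answer $Y_0$ the *baseline*.
2. For $s=1,\dots,m$, query $c+\delta_1A^{-1}u_s$. Let $a_0$ minimize $\sum_{s=1}^m(Y_s-Y_0-\delta_1\langle a,u_s\rangle)^2$ over $a$.
3. For $s=m+1,\dots,2m$, draw $\delta^{(s)}$ uniformly from $\{\delta_1,\delta_2\}$ and query $c+\delta^{(s)}A^{-1}u_s$. Form the residual $r_s=Y_s-Y_0-\delta^{(s)}\langle a_0,u_s\rangle$.
4. If every $|r_s|$ is at most $b:=(N(a_0)+\epsilon)/(\ell^{10}d)$, *accept* the trial and replace $K$ by $K(g)$, where
$$g=a_0+\frac2{m\delta_2}\sum_{s:\ \delta^{(s)}=\delta_2}r_su_s.$$
Otherwise leave $K$ unchanged.

The small probes correct the bias of $a_0$. The large probes detect changes that would make this correction unreliable.

**Lemma 4.4 (One trial).** Condition on the history before $G$ is drawn.

(a) Fix $x\in K$. With probability at most $e^{-\ell/2}$, the point $x$ is removed although $h_t(x)\le Y_0-2\epsilon$ throughout the trial.

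(b) With probability at least $1/2$, either the variation over the trial exceeds $\epsilon/(\ell^{11}d)$, or $\Psi(K)$ decreases by at least $1/(80\ell)$.

The proof is in Appendix D. Part (a) does not require the variation to be as small as in part (b). This allows the total drift to be distributed arbitrarily among the trials.

A *run at accuracy $\epsilon$* starts from $K=(\epsilon/\sqrt d)\mathbb Z^d\cap3\mathbb B$ and performs $8\ell^{11}d$ trials. It stops early if $K$ no longer affinely spans $\mathbb R^d$.

An *epoch* has $n$ rounds. It contains one run for each $\epsilon=2^{-j}$ with $0\le j\le\lceil\log_2T\rceil$, and any leftover rounds query the origin. Throughout the next epoch, the decision is $\Pi_{\mathcal X}c$, where $c$ is the center with the smallest baseline in the completed epoch. Decisions in the first epoch are arbitrary. We call this method *ZO with residual cuts*.

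**Theorem 4.5 (Tracking error of residual cuts).** With probability at least $1-1/T$, for all $n<t\le T$,
$$f_t(x_t)-f_t^*\le14\sum_{s=t-2n+1}^{t}v_s+\frac{12}T. \tag{4}$$
Under Assumption 2.1, it follows that $D_T\le28nV_T+2n+14=\widetilde O(d^2(1+V_T))$.

Appendix E contains the proof. Since (4) is local in time, the agent also recovers from an arbitrarily large jump within $\widetilde O(d^2)$ rounds.

## 5 A Lower Bound for ZO with Multi-Point Feedback

The static ingredient is the following form of the posterior mean bound of H. Zhang et al. (2026). Appendix F gives a short proof of the version we need.

**Lemma 5.1.** Let $a_1,\dots,a_k\sim\mathcal N(0,I/d)$ be independent, and let $F(x)=\max_i\langle a_i,x\rangle$. If a randomized algorithm returns $\hat x\in\mathbb B$ after at most $Q$ exact evaluations of $F$, then
$$\mathbb EF(\hat x)\ge-\frac1k\sqrt{\frac{6Q\log(2k)}d}.$$

Switching between independent copies of $F$ does not give the right tracking bound. Each switch costs constant variation, while the error it causes is only of order $k^{-1/2}$. We instead keep future copies hidden just below the current objective. Exposing the next copy then costs only $O(k^{-1/2})$.

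**Theorem 5.2 (Lower bound).** Let $\mathcal X=\mathbb B$, $V>0$ and $q\ge1$. There is a random sequence of objectives, independent of the agent and with $v_t\le V$, on which every method with $q$-point feedback satisfies
$$\frac{D_T}T\ge c_0\min\Big\{1,\ \ V+\Big(\frac{dV}{q\log(2d)}\Big)^{1/3},\ \ V+\frac{d^2V}{q\log^2(2d)}\Big\},$$
where $c_0>0$ is an absolute constant.

Appendix G contains the proof.

## 6 ZO with Residual Cuts for Stochastic and Adversarial Feedback

The analysis of Section 4 also permits inexact observations.

**Assumption 6.1 (Evaluation errors).** The agent observes $f_t(y_t)+e_t$, where $|e_t|\le\sigma$. Given the past, $f_t$ and the agent's choices in round $t$, the mean of $e_t$ is at most $\Delta$ in absolute value.

**Theorem 6.2.** Under Assumption 6.1, the same method satisfies (4) with probability at least $1-1/T$, after adding $13\ell^{11}(d\sigma+d^{3/2}\Delta)$ to the right side.

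We prove this together with Theorem 4.5. We do not claim that the additional term is optimal.

**Remark 6.3.** The appendix of Zhang et al. (2020) considers an opponent who selects $f_t$ after seeing the query. Suppose that $f_1$ is fixed in advance and $v_t\le V$. All queries lie in $4\mathbb B$ on the success event of Appendix E, and there the observation is within $V$ of $f_{t-1}(y_t)$. We may therefore apply Theorem 6.2 to the shifted sequence $f_1,f_1,f_2,\dots$ with $\sigma=\Delta=V$. The error remains $\widetilde O(d^2V)+12/T$. Together with Theorem 3.1, this shows that such an opponent does not change the rate $\min\{1,(dV)^{1/3},d^2V\}$.

## 7 Conclusion

We determined the minimax rate of tracking a convex minimizer from function values, up to logarithmic factors. One query per round is as good as two simultaneous queries. Residual feedback is optimal for rapid variation, and residual cuts are optimal for slow variation. The latter method is not computationally efficient, and its logarithmic factors are large. We leave open whether the rate $d^2V$ can be attained in polynomial time.

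## References

- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.
- S. Bubeck, R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. COLT, 2016.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.
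- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
- A. Giannopoulos, V. Milman. Extremal problems and isotropic positions of convex bodies. Israel J. Math., 2000.
- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
- Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.
- X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.
- M. Obozov, D. Dvinskikh, A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284, 2026.
- V. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. Math. Notes, 1996.
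- A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.
- H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
- Y. Zhang, Y. Zhou, K. Ji, M. M. Zavlanos. Boosting one-point derivative-free online optimization via residual feedback. arXiv:2010.07378, 2020.
- P. Zhao, G. Wang, L. Zhang, Z.-H. Zhou. Bandit convex optimization in non-stationary environments. JMLR, 2021.

# Appendix

Below, $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ so large that $\ell$ exceeds each such constant, and each fixed polynomial in $d,T,\ell$ that occurs is at most $e^{\ell/100}$.

## A Proof of Theorem 3.1

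Write $y_t=x_t+\delta u_t$. For $t\ge3$, put $\phi=f_{t-2}$ and
$$\bar g_t=\frac d\delta\big(\phi(y_t)-\phi(y_{t-1})\big)u_t,\qquad\text{so that}\qquad\|g_t-\bar g_t\|\le\frac d\delta(v_t+2v_{t-1}).$$
The function $\phi$ is selected before $u_{t-1}$ and $u_t$ are drawn, even if the environment sees the current query. Thus the conditional mean of $\bar g_t$ is $\nabla\phi_\delta(x_t)$, where $\phi_\delta$ is the average of $\phi$ over a ball of radius $\delta$ (Flaxman et al., 2005). Since $\phi\le\phi_\delta\le\phi+\delta$, every $x\in\mathcal X$ determined before round $t$ satisfies
$$\mathbb E[\phi(x_t)-\phi(x)]\le\delta+\mathbb E\langle\bar g_t,x_t-x\rangle.$$

A 1-Lipschitz function has variance at most $2\delta^2/d$ on a sphere of radius $\delta$. This is the Poincaré inequality for $d\ge2$ and is immediate for $d=1$. Adding and subtracting the spherical averages of $\phi$ around $x_t$ and $x_{t-1}$ gives
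$$\mathbb E\|\bar g_t\|^2\le12d+\frac{3d^2}{\delta^2}\mathbb E\|x_t-x_{t-1}\|^2.$$

Optimality of the projection gives
$$2\eta\langle g_t,x_{t+1}-x\rangle\le\|x_t-x\|^2-\|x_{t+1}-x\|^2-\|x_{t+1}-x_t\|^2.$$
Using $\|x_{t+1}-x\|\le2$ and Young's inequality, we obtain
$$\langle\bar g_t,x_t-x\rangle\le\frac{\|x_t-x\|^2-\|x_{t+1}-x\|^2}{2\eta}+2\|g_t-\bar g_t\|+\eta\|\bar g_t\|^2-\frac{\|x_{t+1}-x_t\|^2}{4\eta}.$$
Since $3\eta d^2/\delta^2\le1/(4\eta)$ and $x_3=x_2$, the squared movement terms have nonpositive sum.

Divide the rounds $t\ge3$ into blocks of length $H=\lceil d/\delta^2\rceil$. In a block starting at $t_0$, let $x$ minimize $f_{t_0-2}$ over $\mathcal X$. Then
$$f_t(x_t)-f_t^*\le f_{t-2}(x_t)-f_{t-2}(x)+2\sum_{s=t_0-1}^tv_s.$$
Each $v_s$ occurs for at most $H+1$ rounds, and the first two rounds cost at most 4. Therefore
$$D_T\le4+\delta T+\frac2\eta\Big\lceil\frac TH\Big\rceil+\frac{6d}\delta V_T+12\eta dT+2(H+1)V_T\le12\delta T+\frac{12d(1+V_T)}{\delta^2}.$$
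The last claim follows by substitution, or from $D_T\le2T$ when $d(1+V_T)>T$. ∎

## B Proof of Lemma 4.2

**Existence and stationarity.** Write $\beta(x)=\rho(Ax-\nu)/(4\ell^3d)$ and
$$H(\theta)=\max_{x\in K}\{\langle\theta,Bx\rangle+\beta(x)\}.$$
The mean $\mathbb EH$ dominates both $\mathbb E\max_K\langle\theta,Bx\rangle$ and $\max_K\beta$. Because $K$ affinely spans, $\mathbb EH$ is at least a positive multiple of $\|A\|+\|B\|+\|\nu\|$. Hence (2) tends to infinity when a parameter becomes unbounded or a determinant tends to zero, and a minimizer exists.

The maximizing point is almost surely unique, so we may differentiate under the expectation. Put
$$w=AZ-\nu,\qquad\psi=w/\rho(w),\qquad z=A(Z-\mu)=w-\mathbb Ew.$$
The derivatives in $B$, $\nu$ and $A$ give $\mathbb E[\theta Z^\top]=B^{-\top}$, $\mathbb E\psi=0$ and $\mathbb E[\psi Z^\top]=\ell A^{-\top}$. Thus
$$\mathbb E[\theta(BZ)^\top]=I,\qquad\mathbb E[\psi w^\top]=\mathbb E[\psi z^\top]=\ell I. \tag{5}$$
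Taking traces and using $\rho(w)\le\langle\psi,w\rangle+1$, we get
$$\mathbb E\rho(w)\le2\ell d,\qquad\mathbb E\|z\|\le4\ell d,\qquad\mathbb EH\le d+\frac1{2\ell^2}. \tag{6}$$

**Part (a).** By (5), $\ell a=\mathbb E[\psi\langle z,a\rangle]$. Since $\|\psi\|\le1$, this gives $\ell\|a\|\le N(a)$. By Cauchy–Schwarz,
$$N(a)\le2\mathbb E|\langle a,w\rangle|\le2\Big(\mathbb E\frac{\langle a,w\rangle^2}{\rho(w)}\cdot\mathbb E\rho(w)\Big)^{1/2}\le3\ell\sqrt d\,\|a\|.$$
The bound $N(a)\le6\|A^\top a\|$ follows from $K\subset3\mathbb B$. By duality,
$$\frac{\|y\|}{3\ell\sqrt d}\le N^*(y)\le\frac{\|y\|}\ell,\qquad\|A^{-1}y\|\le6N^*(y). \tag{7}$$

**Part (b).** For every $a$, (5) gives
$$\ell\langle a,G\rangle=\mathbb E_\theta[\langle\psi,G\rangle\langle z,a\rangle]\le\sqrt\ell\,N(a)+\|a\|\,\mathbb E_\theta\big[\|z\|\,(|\langle\psi,G\rangle|-\sqrt\ell)_+\big].$$
Take the supremum over $N(a)\le1$, and then the expectation over $G$. By (6) and Lemma 2.3(a),
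$$\mathbb EN^*(G)\le(\sqrt\ell+4de^{-\ell/2})/\ell\le1/100.$$
Since $N^*$ is $(1/\ell)$-Lipschitz, Gaussian concentration gives $\mathbb P(N^*(G)>1/8)\le e^{-\ell^2/200}\le e^{-\ell}$.

**Part (c).** We first show that
$$\Psi(K)\ge d-\log|\det B|. \tag{8}$$
Given an invertible $B'$, choose an orthogonal $O$ such that $P=OB'B^{-1}$ is positive definite. Rotation invariance and (5) yield
$$\mathbb E\max_K\langle\theta,B'x\rangle\ge\mathbb E\langle\theta,PBZ\rangle=\operatorname{tr}P\ge d+\log\det P,$$
which proves (8).

We may assume $K(g)\ne\emptyset$. Put $\tau=N(g)+\epsilon$ and $\eta=1/(4\ell)$, and define the affine function $L$ and the vector $p$ by
$$L(x)=\frac{\langle g,A(x-c)\rangle+\epsilon}\tau-\frac4\ell=\langle p,B(x-\mu)\rangle+L(\mu).$$
Note that $L(\mu)\le1$. By (6) and (7),
$$\|A(x-c)\|\le\rho(Ax-\nu)+\|\mathbb Ew\|+\|G\|\le\rho(Ax-\nu)+3\ell d.$$
The definition (3) therefore implies $\eta L\le\beta$ on $K(g)$.

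The maximizer of $\langle\theta,Bx\rangle+\beta(x)-\eta L(x)$ over $K$ is $Z'=Z(\theta-\eta p)$. Hence $\max_{K(g)}\langle\theta,Bx\rangle$ is at most $H(\theta)-\eta L(Z')$. It is also at most $H(\theta)$. Using $B$ in the definition of $\Psi(K(g))$, together with (6) and (8), we obtain
$$\Psi(K(g))-\Psi(K)\le\frac1{2\ell^2}-\eta\,\mathbb EL(Z')_+. \tag{9}$$

It remains to bound the last expectation. The variable $\langle g,z\rangle$ has mean zero, its positive part has mean $N(g)/2$, and $\langle g,G\rangle\le N(g)/8$. Thus
$$\mathbb EL(Z)_+\ge\frac{\max\{3N(g)/8,\ \epsilon-N(g)/8\}}\tau-\frac4\ell\ge\frac14-\frac4\ell\ge\frac15.$$

To pass from $Z$ to $Z'$, we bound $p$. For $x,x'\in K$, we have $\|B(x-x')\|/\sqrt{2\pi}\le\mathbb EH\le2d$. Hence $\|B(x-\mu)\|\le6d$ on $K$. Also, $\mathbb E|\langle p,B(Z-\mu)\rangle|=N(g)/\tau\le1$. By (5) and Lemma 2.3(a),
$$\|p\|^2=\mathbb E[\langle p,\theta\rangle\langle p,B(Z-\mu)\rangle]\le\sqrt\ell\,\|p\|+6de^{-\ell/2}\|p\|^2.$$
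It follows that $\|p\|\le2\sqrt\ell$, and that $L\le13d\sqrt\ell$ on $K$.

A Gaussian change of measure gives
$$\mathbb EL(Z')_+=\mathbb E\big[L(Z)_+\exp(-\eta\langle p,\theta\rangle-\eta^2\|p\|^2/2)\big].$$
Except with probability $e^{-\ell/2}$, we have $\langle p,\theta\rangle\le2\ell$, and then the exponential is at least $0.6$. Consequently
$$\mathbb EL(Z')_+\ge0.6\big(1/5-13d\sqrt\ell\,e^{-\ell/2}\big)\ge1/10.$$
Substitution in (9) proves (c). ∎

## C Proof of Lemma 4.3

Put $\delta_0=\ell\delta_1$. Consider the values $\lambda=2^j\epsilon\le52$ with $j\ge1$, of which there are at most $\ell/4$. Define
$$F_\lambda(y)=\inf_{y'}\{F(y')+\lambda N^*(y-y')\},$$
and discard any $\lambda$ for which this is $-\infty$. Each remaining $F_\lambda$ is convex and $\lambda$-Lipschitz in $N^*$.

The quantity $Q_\lambda(G)=\mathbb E_uF_\lambda(G+\delta_0u)-F_\lambda(G)$ is nonnegative. Since $G+\delta_0u$ has the law of $\sqrt{1+\delta_0^2}\,G$,
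$$\mathbb EQ_\lambda(G)\le\tfrac12\lambda\delta_0^2\,\mathbb EN^*(G)\le\lambda\delta_0^2/200.$$
By Markov's inequality and a union bound, with probability at least $0.9$ we have $Q_\lambda(G)\le\ell\lambda\delta_0^2/80$ for all $\lambda$.

Fix such a $G$ at which $F$ is differentiable. Put $\tau_0=N(a)+\epsilon$ and select $\lambda\in[2\tau_0,4\tau_0)$. Let $D(y)=F(G+y)-F(G)-\langle a,y\rangle\ge0$. Then
$$F_\lambda(G+y)-F(G)-\langle a,y\rangle\ge\inf_{y'}\Big\{D(y')+\frac\lambda2N^*(y-y')\Big\}\ge0.$$
In particular, this $\lambda$ was not discarded, and $F_\lambda(G)=F(G)$.

At $y=\delta_0u$, the left side has mean $Q_\lambda(G)$. By Markov's inequality, with probability at least $0.9$ over $u$ there is a $y'$ with
$$D(y')+\frac\lambda2N^*(\delta_0u-y')\le\frac{\ell\lambda\delta_0^2}4.$$
For this point, $D(y')\le\tau_0/(\ell^{11}d)$. By (7), also $\|\delta_0u-y'\|\le\frac32\ell^2\sqrt d\,\delta_0^2\le\delta_0/2$.

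Thus the closed convex set $\mathcal C=\{u:D(\delta_0u)\le\tau_0/(\ell^{11}d)\}$ satisfies $\gamma(\mathcal C+\frac12\mathbb B)\ge0.9$. Lemma 2.3(b) gives $\mathbb B\subset\mathcal C+\frac12\mathbb B$. Comparing support functions gives $\frac12\mathbb B\subset\mathcal C$, and so $\gamma(2\mathcal C)\ge0.9$. A second application of Lemma 2.3(b) gives $\gamma(\ell\mathcal C)\ge1-e^{-\ell}$, which is the claim. ∎

## D Proof of Lemma 4.4

We allow the errors of Assumption 6.1, provided that
$$\sigma\le\frac\epsilon{\ell^{11}d},\qquad\Delta\le\frac\epsilon{\ell^{11}d^{3/2}}. \tag{10}$$

### Part (a)

Condition also on Steps 1 and 2 of the trial. Put $\tau=N(a_0)+\epsilon$ and $w=A(x-c)$. Then
$$b/\delta_2=\tau/(\ell^2\sqrt d),\qquad\|a_0\|\le\tau/\ell.$$
For query $s$ of Step 3, let $h^{(s)}$ be the current objective, and define
$$\phi_s(y)=h^{(s)}(c+A^{-1}y)-Y_0-\langle a_0,y\rangle.$$
This convex function is determined before $u_s$ and $\delta^{(s)}$ are drawn. We have $r_s=\phi_s(\delta^{(s)}u_s)+e_s$ with $|e_s|\le b$. By (7), $\phi_s$ is Lipschitz with constant $1+\tau\le4T\tau$. Hence $u\mapsto\phi_s(\delta_2u)/b$ is $e^{\ell/100}$-Lipschitz.

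**Regular queries.** Call $s$ *regular* if $\mathbb P_u(|\phi_s(\delta u)|\le2b)\ge0.9$ for both $\delta\in\{\delta_1,\delta_2\}$. Each irregular query violates $|r_s|\le b$ with conditional probability at least $1/20$. The probability of accepting a trial with more than $20\ell$ irregular queries is therefore at most $e^{-\ell}$.

Fix a regular $s$ and write $\phi=\phi_s$. Apply Lemma 2.3(b) to $\{u:\phi(\delta_1u)\le2b\}$. It shows that $\phi(0)\le2b$ and that, except with probability $e^{-\ell}$,
$$\phi(2\delta_2u)\le2b\qquad\text{and}\qquad\phi(\delta_2u)\le2b.$$
By regularity, some $u$ satisfies both $\phi(\delta_1u)\le2b$ and $\phi(\delta_2u)\ge-2b$. Convexity gives $-2b\le(1-1/\ell)\phi(0)+2b/\ell$, so $\phi(0)\ge-3b$.

Since $\phi(\delta_2u)\ge2\phi(0)-\phi(-\delta_2u)$, we have $|\phi(\delta_2u)|\le8b$ except with probability $2e^{-\ell}$. On the exceptional sets we use the Lipschitz bound and Cauchy–Schwarz. Together with Jensen's inequality, this gives
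$$\mathbb E\phi(\delta_2u)\ge-3b,\qquad\mathbb E\phi(2\delta_2u)\le3b,\qquad\mathbb E\phi(\delta_2u)^4\le(9b)^4.$$

**Mean of the correction.** Convexity gives $\langle\nabla\phi(y),w-y\rangle\le\phi(w)-\phi(y)$ and $\langle\nabla\phi(y),y\rangle\le\phi(2y)-\phi(y)$. Adding these at $y=\delta_2u$ and integrating by parts,
$$\delta_2^{-1}\mathbb E[\phi(\delta_2u)\langle u,w\rangle]=\mathbb E\langle\nabla\phi(\delta_2u),w\rangle\le\phi(w)+9b.$$
Define $\xi_s=2\delta_2^{-1}\mathbf 1\{\delta^{(s)}=\delta_2\}\,r_s\langle u_s,w\rangle$, so that
$$\langle g,w\rangle=\frac1m\sum_s\big(\langle a_0,w\rangle+\xi_s\big).$$
For regular $s$, we have shown that
$$\langle a_0,w\rangle+\mathbb E[\xi_s\mid\text{past}]\le h^{(s)}(x)-Y_0+9b+\Delta\|w\|/\delta_2.$$

**Concentration.** Let $\bar\xi_s$ equal $\xi_s$ if $|r_s|\le9b$ and $|\langle u_s,w\rangle|\le2\sqrt\ell\|w\|$, and let it be zero otherwise. Then $|\bar\xi_s|\le36\sqrt\ell\,(b/\delta_2)\|w\|$.

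For regular $s$, the two variables differ with conditional probability at most $3e^{-\ell}$. By the fourth moment bound, their conditional means differ by at most $Ce^{-\ell/2}(b/\delta_2)\|w\|$. Regularity is determined before the query, so Azuma's inequality applies to the regular terms. Except with probability $e^{-\ell}$,
$$\sum_{s\text{ regular}}\big(\bar\xi_s-\mathbb E[\bar\xi_s\mid\text{past}]\big)\le C\ell\sqrt m\,(b/\delta_2)\|w\|.$$

We also exclude the events that some $|\langle u_s,w\rangle|$ exceeds $2\sqrt\ell\|w\|$, and that the matrix of Step 3 directions has norm above $2\sqrt m$. All excluded events together have probability at most $e^{-\ell/2}$.

Outside these events, suppose that the trial is accepted and that $h^{(s)}(x)\le Y_0-2\epsilon$ for all $s$. Then $\xi_s=\bar\xi_s$ for all $s$, and at most $20\ell\le m/2$ queries are irregular. Hence
$$\langle g,w\rangle+\epsilon\le9b+\|w\|\Big[\frac\Delta{\delta_2}+\frac{Cb}{\delta_2}\Big(\frac\ell{\sqrt m}+e^{-\ell/2}+\frac{\ell^{3/2}}m\Big)+\frac{20\ell\|a_0\|}m\Big]\le\frac{C\tau}{\ell^3}\Big(1+\frac{\|w\|}d\Big).$$
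Finally, $\|g-a_0\|\le4b/\delta_2$. By Lemma 4.2(a), $N(g-a_0)\le12\tau/\ell$, so $N(g)+\epsilon\ge\tau/2$. The point $x$ therefore satisfies (3) and is kept.

### Part (b)

Let $h$ be the objective in the first round of the trial, and put $F(y)=h(\mu+A^{-1}y)$. By Lemma 4.2(a), its subgradients have $N$-norm at most 12. Let
$$a=\nabla F(G),\qquad\tau_0=N(a)+\epsilon,\qquad b_0=\tau_0/(\ell^{11}d).$$
By Lemmas 2.3, 4.2 and 4.3, the following hold together with probability at least $1/2$.

- $N^*(G)\le1/8$ and $N^*(u_s)\le1/8$ for all $s$. By (7), all queries then lie in $4\mathbb B$.
- $0\le F(G+\delta_1u_s)-F(G)-\delta_1\langle a,u_s\rangle\le b_0$ for all $s$. By convexity, the same holds with $\delta_2$.
- The matrix of Step 2 directions has smallest singular value at least $\sqrt m/2$.
- $|\langle a-a_0,u_s\rangle|\le2\sqrt\ell\,\|a-a_0\|$ for all $s>m$.

Suppose also that the variation over the trial is at most $\epsilon/(\ell^{11}d)$. By (10), a query with probe size $\delta$ then satisfies $|Y_s-Y_0-\delta\langle a,u_s\rangle|\le4b_0$. The least squares solution therefore satisfies $\delta_1\|a_0-a\|\le8b_0$. It follows that $N(a_0-a)\le24\tau_0/\ell^3$, and so $b\ge\ell b_0/2$.

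Every residual now obeys $|r_s|\le(4+16\sqrt\ell)b_0\le b$. The trial is accepted, and Lemma 4.2(c) gives the decrease of $\Psi$. ∎

## E Proof of Theorems 4.5 and 6.2

The runs of an epoch use at most $24\ell^{15}d^2(\log_2T+2)\le n$ rounds, so the method is well defined.

**One run.** Consider a run whose accuracy satisfies (10). Let $f^*$ be the optimal value in its first round, attained at $x^*\in\mathcal X$. Say that the run *fails* if its variation is at most $\epsilon$ and all its baselines exceed $f^*+6\epsilon$. We claim that this has probability at most $e^{-\ell/4}$.

Let $x^\circ$ be a grid point nearest to $x^*$. Let $S$ consist of its $2d$ neighbors along the coordinate axes. These points are within $3\epsilon/2$ of $x^*$, so they belong to the initial $K$. In a failing run, every $x\in S$ satisfies $h_t(x)\le f^*+4\epsilon\le Y_0-2\epsilon$ in every trial. With $M=8\ell^{11}d$, Lemma 4.4(a) bounds the probability of failing and removing a point of $S$ by $2dMe^{-\ell/2}$.

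While $S\subset K$, the run does not stop early. Moreover, let $r$ be the largest column norm of a matrix $B$. Then
$$\mathbb E\max_K\langle\theta,Bx\rangle\ge\frac{\epsilon r}{2\sqrt d},\qquad|\det B|\le r^d.$$
Minimizing over $r$ gives $\Psi(K)\ge-d\log(2d^{3/2}/\epsilon)$. Initially $\Psi(K)\le3\sqrt d$, by taking $B=I$. Thus, if $S$ survives, at most $\ell^3d$ trials decrease $\Psi$ by $1/(80\ell)$ or more.

On the other hand, except with probability $e^{-M/8}$, at least $M/4=2\ell^{11}d$ trials satisfy the alternative in Lemma 4.4(b). Here trials omitted after an early stop are counted as satisfying it. In a failing run, at most $\ell^{11}d$ trials have variation above $\epsilon/(\ell^{11}d)$. If $S$ survives, at least $\ell^{11}d$ trials must then decrease $\Psi$ by $1/(80\ell)$ or more, which is impossible. This proves the claim.

**All epochs.** By a union bound, Lemma 4.2(b) and (7), the following holds with probability at least $1-1/T$: no completed run satisfying (10) fails, and all queries lie in $4\mathbb B$.

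Fix $t>n$, and let $U=\sum_{s=t-2n+1}^tv_s$. This covers all changes from the start of the previous epoch to round $t$. Put
$$\epsilon_0=\max\{U,\ 1/T,\ \ell^{11}d\sigma,\ \ell^{11}d^{3/2}\Delta\}.$$
If $\epsilon_0>1$, the claimed bound holds because the error is at most 2.

Otherwise, the previous epoch contains a run with $\epsilon\in[\epsilon_0,2\epsilon_0)$. This run has a baseline of at most $f_t^*+U+12\epsilon_0$. The selected center $c$ has the smallest baseline, so
$$f_t(x_t)\le h_t(c)\le f_t^*+2U+\sigma+12\epsilon_0.$$
This proves (4) and Theorem 6.2.

Each $v_s$ occurs in at most $2n$ windows. The first epoch costs at most $2n$, and the exceptional event costs at most 2 in expectation. Summing (4) gives the bound on $D_T$. ∎

## F Proof of Lemma 5.1

Condition on the algorithm's randomness, and assume that it makes exactly $Q$ queries. Rescale so that $\mathbf a=(a_1,\dots,a_k)$ is standard Gaussian in $\mathbb R^{kd}$. With each answer, reveal also the smallest maximizing index. Let $m_i$ be the conditional mean of $a_i$ given the full transcript.

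Fix $J\in\{1,\dots,k\}^Q$. Consider the auxiliary execution in which query $y_s$ is answered by $\langle a_{J_s},y_s\rangle$. This execution makes adaptive linear measurements of $\mathbf a$. Let $\mathcal G_J$ be the information in these measurements, and let $\Pi_J$ be the orthogonal projection onto their span.

Orthogonalizing the measurements in order produces a fresh standard Gaussian coordinate whenever the span grows. Hence
$$\mathbb E\exp(\|\Pi_J\mathbf a\|^2/4)\le2^{Q/2}.$$
Given $\mathcal G_J$, the vector $(I-\Pi_J)\mathbf a$ is standard Gaussian on the orthogonal complement. Each measurement involves a single $a_i$, so the $a_i$ remain independent given $\mathcal G_J$.

Let $E_J$ be the event that the true index sequence is $J$. On this event the true and auxiliary executions agree. Given $\mathcal G_J$, the event $E_J$ is an intersection of linear inequalities, each involving a single $a_i$. The $a_i$ are therefore independent given the true transcript. Consequently
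$$\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle a_i,a_j\rangle=0\qquad(i\ne j).$$

A standard Gaussian conditioned on an event of probability $p$ has a mean $\bar m$ with $\|\bar m\|^2\le2\log(1/p)$. Indeed, Jensen's inequality gives $e^{\|\bar m\|^2}\le e^{\|\bar m\|^2/2}/p$. With $p_J=\mathbb P(E_J\mid\mathcal G_J)$, it follows that
$$\mathbb E\Big\|\sum_im_i\Big\|^2=\mathbb E\sum_i\|m_i\|^2\le\mathbb E\max_J\|\Pi_J\mathbf a\|^2+2\sum_J\mathbb E\Big[p_J\log\frac1{p_J}\Big].$$
The first term is at most $4\log(k^Q2^{Q/2})$. The second is at most $2Q\log k$, by concavity and $\sum_J\mathbb Ep_J=1$. Their sum is at most $6Q\log(2k)$.

Finally, in the original scaling,
$$\mathbb EF(\hat x)\ge\frac1{k\sqrt d}\,\mathbb E\Big\langle\sum_im_i,\hat x\Big\rangle\ge-\frac1k\sqrt{\frac{6Q\log(2k)}d}.\qquad∎$$

## G Proof of Theorem 5.2

First take $f_t(x)=\frac12\min\{V,1\}\,|x^{(1)}-s_t|$, where $x^{(1)}$ is the first coordinate and the $s_t$ are independent random signs. The decision precedes the observations of its round, so
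$$D_T/T\ge\tfrac12\min\{V,1\}. \tag{11}$$
This proves the theorem for bounded $d$. We assume from now on that $d$ is large.

**Construction.** Let $1\le k\le d/(1500\log d)$ be an integer, and put
$$\alpha=k^{-1/2},\qquad H=\Big\lfloor\frac{dk}{768\,q\log d}\Big\rfloor.$$
Suppose that $H\ge1$. For $j\ge0$, let $F_j$ be independent copies of the function in Lemma 5.1, and let $I_j=\{2jH+1,\dots,(2j+1)H\}$. Retain $F_j$ if all its $k$ vectors have norm at most 2. This fails with probability at most $ke^{-d/2}$. Define
$$\Phi_t(x)=\max\Big\{-\frac\alpha2,\ \ 4\|x\|-8,\ \ \max_{j\text{ retained}}\Big(F_j(x)-\frac\alpha H\operatorname{dist}(t,I_j)\Big)\Big\}.$$
This function is convex and 4-Lipschitz, and it changes by at most $\alpha/H$ per round.

Deleting a retained copy $j$ does not change $\Phi_t(x)$ in any of the following cases:

- $\|x\|\ge4$;
- $\operatorname{dist}(t,I_j)\ge9H/\alpha$;
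- $\operatorname{dist}(t,I_j)\ge H$ and $F_j(x)\le\alpha/2$.

For $x\in4\mathbb B$ independent of $F_j$,
$$\mathbb P(F_j(x)>\alpha/2)\le ke^{-d/(128k)}\le d^{-10}. \tag{12}$$

**The agent's value.** Fix $t\in I_j$. Consider a modified execution that omits copy $j$ in rounds up to $\min I_j-H$, and includes it afterwards whether or not it is retained. Its decision $\tilde x_t$ uses at most $2qH$ evaluations of $F_j$, together with independent information. Lemma 5.1 gives $\mathbb EF_j(\tilde x_t)\ge-\alpha/8$.

The queries made while copy $j$ is omitted are independent of $F_j$. At most $9qH/\alpha\le9d^3$ of them occur within $9H/\alpha$ rounds of $I_j$. By (12), except with probability $d^{-5}$, copy $j$ is retained and the two executions agree. In that case $\Phi_t(x_t)\ge F_j(\tilde x_t)$.

In all cases, $\Phi_t(x_t)-F_j(\tilde x_t)\ge-1-\max_i\|a_i\|$, where the $a_i$ are the vectors of $F_j$. The right side has $L^2$ norm at most $1+\sqrt k$. Thus
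$$\mathbb E\Phi_t(x_t)\ge-\alpha/8-2\sqrt k\,d^{-5/2}\ge-3\alpha/16.$$

**The optimal value.** Let $S=\sum_ia_i$ and $\bar x=-S/\|S\|$. Then
$$\langle a_i,\bar x\rangle=-\|S\|/k+\langle a_i-S/k,\bar x\rangle.$$
Given $S$, the last term is centered Gaussian with variance at most $1/d$. Also, $\|S\|\ge\frac34\sqrt k$ except with probability exponentially small in $d$. Hence $F_j(\bar x)\le-\alpha/2$ with probability at least $15/16$.

All other windows are at distance at least $H$ from $t$, and at most $11\sqrt k$ of them are closer than $9H/\alpha$. By (12), $\Phi_t(\bar x)=-\alpha/2$ with probability at least $7/8$. Since always $\Phi_t(0)\le0$, we obtain $\mathbb E\min_{\mathbb B}\Phi_t\le-7\alpha/16$.

**Choice of parameters.** The expected error is at least $\alpha/4$ in each round of each window, and the windows contain at least half of the first $T$ rounds. Take $f_t=\min\{1/4,VH/\alpha\}\,\Phi_t$. These objectives are 1-Lipschitz and satisfy $v_t\le V$. They give
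$$\frac{D_T}T\ge\frac1C\min\Big\{k^{-1/2},\ \frac{Vdk}{q\log d}\Big\}.$$
If $H=0$, the same bound follows from the instance in (11).

Choose the admissible $k$ nearest to $(q\log d/(dV))^{2/3}$. This yields
$$\frac{D_T}T\ge\frac1C\min\Big\{1,\ \Big(\frac{dV}{q\log d}\Big)^{1/3},\ \frac{d^2V}{q\log^2d}\Big\}.$$
Using whichever of this instance and the instance in (11) gives the larger bound proves the theorem. ∎

## H Proof of Theorem 2.2

The lower bound is Theorem 5.2 with $V=V_T/T$.

For the upper bound, $D_T\le2T$ always holds. Regard the $q$ queries of each round as $q$ one-point rounds. The resulting problem has horizon $qT$ and the same total variation.

Run residual feedback on this problem, and let the decision in round $t+1$ be the average of the $q$ iterates of round $t$. By convexity and Theorem 3.1,
$$D_T\le2+2V_T+24\Big(\frac{d(1+V_T)}q\Big)^{1/3}T^{2/3}.$$

Alternatively, run residual cuts with horizon $qT$, and use in each round the decision that precedes its first query. The first epoch affects at most $n/q+1$ decisions. Each $v_s$ occurs in (4) for at most $2n/q+1$ decisions. Hence
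$$D_T=\widetilde O\big((1+d^2/q)(1+V_T)\big).$$

Since $V_T\ge1$, the smallest of these three bounds has the stated order. ∎
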